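\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\VPM}{\operatorname{VPM}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{Hilbert geometry from a single distance:\\
Application to the symmetric positive-definite bicone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The symmetric $n\times n$ matrices $X$ with $0\prec X\prec I$ form a bicone, which parameterizes the centered Gaussian distributions.
Karwowski and Nielsen showed that for $n\geq 2$ its Hilbert isometries are generated by the orthogonal conjugations and $X\mapsto I-X$.
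We obtain the same conclusion for every continuous map which preserves just one distance, without assuming injectivity or surjectivity.
We also obtain it for every surjection which preserves one distance in both directions, without assuming continuity.
Both results come from a theorem on arbitrary bounded convex domains: the Hilbert metric is the only geodesic metric with its closed balls of one given radius, unless the domain is an interval or a triangle.
These two exceptions do occur.
\end{abstract}

\section{Introduction}

We recall the bicone and the classification of its isometries in \S\ref{sec:vpm}.
Our question is how much of the distance a map must preserve for this classification to hold, and \S\ref{sec:one} reviews the answers known in other geometries.
The results are listed in \S\ref{sec:contrib}.

\subsection{The variance-precision manifold and its isometries}\label{sec:vpm}

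James' coordinate $X=\Sigma(I+\Sigma)^{-1}$~\cite{James} identifies the non-degenerate covariance matrices $\Sigma$ with the points of the variance-precision manifold
\[
\VPM(n)=\{X\in\Sym(n): 0\prec X\prec I\}.
\]
This set is open, bounded and convex, so it carries a Hilbert distance. By~\cite[Theorem~1]{KN},
\begin{equation}\label{eq:vpm}
d_H(X,Y)=\log\frac{\max\Lambda(X,Y)}{\min\Lambda(X,Y)},
\end{equation}
where $\Lambda(X,Y)$ is the union of the spectra of $Y^{-1}X$ and $(I-Y)^{-1}(I-X)$.
The main theorem of Karwowski and Nielsen~\cite[Theorem~5]{KN} states that for $n\geq2$ the bijections of $\VPM(n)$ which preserve \emph{all} distances are
\begin{equation}\label{eq:standard}
X\mapsto Q^\top XQ\qquad\text{and}\qquad X\mapsto I-Q^\top XQ,\qquad Q\in O(n).
\end{equation}
On covariance matrices these maps read $\Sigma\mapsto Q^\top\Sigma^{\pm1}Q$.
The Finsler structure of the bicone is studied in the sequel~\cite{KN2}.

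The isometries of general Hilbert geometries were investigated by de la Harpe~\cite{dlH} and Lemmens and Walsh~\cite{LW}, and were determined in finite dimension by Walsh~\cite{WalshGauge}.
For Jordan algebras and for locally defined isometries, see~\cite{RW,Hatori}.
All these works assume that every distance in the domain of the map is preserved.

\subsection{Maps preserving one distance}\label{sec:one}

Beckman and Quarles~\cite{BQ} proved that a self-map of Euclidean $\R^N$, $N\geq2$, which preserves the distance $1$ is an isometry.
Aleksandrov's problem asks which metric spaces behave in this way.
Hyperbolic space does~\cite{Kuz}, and Riemannian manifolds are considered in~\cite{MS}.

Two lines of work are closest to ours.
Berestovskii~\cite{Ber} and Andreev~\cite{And1,And2} treated bijections preserving one distance in both directions under curvature assumptions. The most general of these results concerns proper, geodesically complete spaces which are connected at infinity and non-positively curved in the sense of Busemann.
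For finite-dimensional normed spaces, Balister, Bollob\'as, Gunderson, Leader and Walters~\cite{BBGLW} classified the bijections preserving the integer part of the distance. Arbitrary maps of low-dimensional normed spaces are treated in~\cite{Geher,Alek}.

These results reach only two kinds of Hilbert geometries.
Indeed, a Hilbert geometry is non-positively curved in the sense of Busemann only if the domain is an ellipsoid~\cite{KS}, and it is a normed space only if the domain is a simplex~\cite{FK}.
For $n\geq2$ the bicone is neither.

Our proof takes two ideas from~\cite{Ber,And1}: horoballs can be recovered from balls of one radius, and a circuit through four points at infinity can produce an arbitrarily small shift (Andreev's ``scissors'').
In a Hilbert geometry geodesics branch, whole families of horoballs lie at bounded distance from each other, and small circuits need not produce any shift.
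Sections~\ref{sec:profiles} and~\ref{sec:linear} deal with these difficulties.

\subsection{Contributions and paper outline}\label{sec:contrib}

A \emph{domain} is a non-empty bounded open convex subset of $\R^N$, $N\geq1$.
We call it \emph{exceptional} if it is an interval or a triangle.
No smoothness or strict convexity is assumed.

Section~\ref{sec:horo} describes the horoballs that we use.
Section~\ref{sec:profiles} records how a second metric enlarges them, by means of functions of one variable called profiles, and Section~\ref{sec:linear} proves that the profiles are linear.
In Section~\ref{sec:char} we deduce the following, for every non-exceptional domain $\Omega$ and every $r>0$:
\begin{itemize}
\item a surjection from $\Omega$ onto \emph{any} geodesic metric space which sends distances $\leq r$ to distances $\leq r$, and distances $>r$ to distances $\geq r$, is an isometry (Theorem~\ref{thm:geodesic});
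\item the unweighted $r$-neighbourhood graph of a dense subset determines the subset and the domain up to isometry, among non-exceptional domains (Corollary~\ref{cor:graph});
\item a continuous map from $\Omega$ to a domain of no larger dimension which preserves the distance $r$ is a surjective isometry (Theorem~\ref{thm:continuous});
\item on the bicone, each of several one-distance conditions characterizes the maps~\eqref{eq:standard} (Theorem~\ref{thm:vpm}).
\end{itemize}
Section~\ref{sec:concl} shows that neither the exceptional domains nor the condition on the dimensions can be removed from Theorems~\ref{thm:geodesic} and~\ref{thm:continuous}, respectively.

\section{Horoballs in Hilbert geometries}\label{sec:horo}

\subsection{Cones and tangent functionals}

We fix $r>0$ and a domain $\Omega\subset\R^N$ with Hilbert distance $d$.
Let $C=\{(\lambda x,\lambda):x\in\Omega,\ \lambda>0\}\subset\R^{N+1}$.
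Points of $\Omega$ are identified with rays of $C$, so subsets of $\Omega$ and functions on $\Omega$ are also regarded as scale-invariant objects on $C$.
We write $x\preceq y$ if $y-x\in\overline C$, and $x\prec y$ if $y-x\in C$.

Fix $b\in C$, and let $\cS$ be the compact convex set of linear functionals $\chi$ with $\chi\geq0$ on $C$ and $\chi(b)=1$.
A vector lies in $C$ exactly when all $\chi\in\cS$ are positive on it.
Birkhoff's form of the Hilbert distance is
\[
d(x,y)=\log\big(M(x/y)\,M(y/x)\big),\qquad
M(u/x)=\min\{\lambda:u\preceq\lambda x\}=\max_{\chi\in\cS}\frac{\chi(u)}{\chi(x)}.
\]
In particular, $d(x,y)\leq t$ if and only if $x\preceq y\preceq e^tx$ after rescaling $y$.
We use the standard facts that $d$ induces the usual topology, that chords are isometric to $\R$, and that closed balls are compact and convex~\cite{dlH}.

\begin{definition}[Tangent functionals and their faces]
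A point $x\in\partial C$ is \emph{smooth} if exactly one element $\chi_x$ of $\cS$ vanishes at $x$.
Let $\cE$ be the set of these functionals $\chi_x$.
For $\psi\in\cE$, let $F_\psi$ be the relative interior of $\overline C\cap\ker\psi$, and let $V_\psi$ be its linear span.
Put $F=\bigcup_{\psi\in\cE}F_\psi$.
\end{definition}

\begin{proposition}\label{prop:tangent}
\begin{enumerate}
\item[(a)] We have $x\succeq0$ if and only if $\chi(x)\geq0$ for all $\chi\in\cE$. In particular, $|\cE|\geq4$ unless $\Omega$ is exceptional.
\item[(b)] Any three distinct elements of $\cE$ are linearly independent.
\item[(c)] Every point of $F$ is smooth, and $F$ is dense in $\partial C$.
\end{enumerate}
\end{proposition}

\begin{proof}
A closed convex set with non-empty interior is the intersection of its tangent half-spaces, and its smooth points are dense in its boundary~\cite[Theorems~18.8 and~25.5]{Rock}. The first fact gives (a).
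The elements of $\cE$ are extreme points of $\cS$, so no three are collinear. Since they all take the value $1$ at $b$, this gives (b).
An element of $\cS$ which vanishes at a point of $F_\psi$ vanishes on $\overline{F_\psi}=\overline C\cap\ker\psi$. This set contains a smooth point, so the element is $\psi$.
Finally, every smooth point lies in some $\overline{F_\psi}$, which proves (c).
\end{proof}

Thus, for distinct $\psi,\phi\in\cE$, we have $\phi(F_\psi)=(0,\infty)$ and $F_\psi+F_\phi\subset C$.

\subsection{Horoballs at smooth points}

\begin{definition}[Horoballs]
For $q\in F_\psi$ and $x\in C$, put $\xi_q(x)=\log\big(\psi(x)M(q/x)\big)$ and
\[
U_q=\{\xi_q<0\}=\{x\in C:\psi(x)q\prec x\},\qquad
H_q=\{\xi_q\leq0\}=\{x\in C:\psi(x)q\preceq x\}.
\]
\end{definition}

The scale of $q$ matters, since $\xi_{\lambda q}=\xi_q+\log\lambda$.
These functions are among the Busemann functions computed by Walsh~\cite{WalshHoro}, and Lemma~\ref{lem:chain} below is essentially a special case of the description of their parts in~\cite{LW}.
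We give direct proofs of what we need.

\begin{lemma}\label{lem:sup}
For all $x,y\in C$, we have $d(x,y)=\sup_{q\in F}\big(\xi_q(x)-\xi_q(y)\big)$.
\end{lemma}

\begin{proof}
The inequalities $\psi(x)\leq M(x/y)\psi(y)$ and $M(q/x)\leq M(q/y)M(y/x)$ show that $\xi_q$ is $1$-Lipschitz.
Put $\mu=M(q/x)$. Then $M(q/(x+q))=\mu/(1+\mu)$, so
\[
\xi_q(x)-\xi_q(x+q)=\log(1+\mu)=d(x,x+q).
\]
Rescale $y$ so that $y-x\in\partial C$, and let $q\in F$ tend to $y-x$.
\end{proof}

\begin{lemma}[Intersection of horoballs]\label{lem:meet}
Let $q\in F_\psi$ and $p\in F_\phi$ with $\psi\neq\phi$. Then
\[
U_q\cap U_p\neq\emptyset\iff H_q\cap U_p\neq\emptyset\iff\phi(q)\psi(p)<1.
\]
\end{lemma}

\begin{proof}
If $x\in H_q\cap U_p$, then $\psi(x)\phi(q)\leq\phi(x)$ and $\phi(x)\psi(p)<\psi(x)$, so $\phi(q)\psi(p)<1$.
Conversely, choose $\lambda$ with $\phi(q)<\lambda<1/\psi(p)$ and put $x=q+\lambda p$.
Both $x-\psi(x)q$ and $x-\phi(x)p$ lie in $F_\psi+F_\phi\subset C$, so $x\in U_q\cap U_p$.
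\end{proof}

\begin{lemma}[Limits of chains]\label{lem:chain}
Let $q\in F_\psi$ and $c_k=q+e^{-kr}b$.
\begin{enumerate}
\item[(a)] We have $d(c_k,c_{k+1})<r$ and $\xi_q(c_k)<-kr$, and $d(\cdot,c_k)-kr\to\xi_q$ pointwise.
\item[(b)] Let $(y_k)_{k\geq k_0}$ satisfy $d(y_k,y_{k+1})\leq r$ and $\sup_kd(y_k,c_k)<\infty$. Then $d(\cdot,y_k)-kr\to\xi_{q'}$ pointwise for some $q'\in F_\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with (b). Choose representatives with $y_{k+1}\preceq y_k\preceq e^ry_{k+1}$.
There are a constant $K$ and numbers $\lambda_k>0$ with $\lambda_kc_k\preceq y_k\preceq K\lambda_kc_k$.
The $\lambda_k$ are bounded above, because $\lambda_kq\preceq y_{k_0}$.
They are bounded away from $0$, because $e^{kr}\psi(y_k)$ is non-decreasing and at most $K\lambda_k$.
Hence $e^{kr}\psi(y_k)$ has a limit $\mu\in(0,\infty)$, and $y_k$ decreases to a vector $y_\infty$ lying between two positive multiples of $q$. In particular $y_\infty\in F_\psi$.

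Fix $x\in C$. The continuous functions $\chi\mapsto\chi(x)/(e^{kr}\chi(y_k))$ on $\cS$ decrease with $k$.
Their limit is $\psi(x)/\mu$ at $\psi$, and it is $0$ elsewhere since $\chi(y_\infty)>0$ for $\chi\neq\psi$.
For a decreasing sequence of continuous functions on a compact set, the maxima converge to the maximum of the limit.
So $e^{-kr}M(x/y_k)\to\psi(x)/\mu$.
Also $M(y_k/x)\to M(y_\infty/x)$, which proves (b) with $q'=y_\infty/\mu$.

The two inequalities in (a) follow from $q\prec c_{k+1}\prec c_k\preceq e^rc_{k+1}$.
For $y_k=c_k$, the computation above gives $y_\infty=q$ and $\mu=1$.
\end{proof}

\section{Distances which agree with the Hilbert distance at one scale}\label{sec:profiles}

\begin{definition}[Compatible pseudometric]
A pseudometric $\rho$ on a dense subset $D\subset\Omega$ is \emph{compatible} if for all $x,y\in D$:
\begin{enumerate}
\item[(C1)] $d(x,y)<r$ implies $\rho(x,y)\leq r$, and $\rho(x,y)<r$ implies $d(x,y)\leq r$;
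\item[(C2)] if $\rho(x,y)<s+t$ with $s,t>0$, then some $z\in D$ has $\rho(x,z)<s$ and $\rho(z,y)<t$.
\end{enumerate}
\end{definition}

We fix such a $\rho$ in this section and the next. It is not assumed to be continuous.
Subdividing a segment and moving the division points into $D$, or applying (C2) repeatedly, gives
\begin{equation}\label{eq:kr}
d(x,y)<kr\ \Rightarrow\ \rho(x,y)\leq kr,\qquad \rho(x,y)<kr\ \Rightarrow\ d(x,y)\leq kr\qquad(k=1,2,\dots).
\end{equation}
For $Z,Z'\subset\Omega$, let $\rho(Z,Z')$ be the infimum of $\rho$ on $(Z\cap D)\times(Z'\cap D)$, and let $\cN_t(Z)=\{x\in D:\rho(\{x\},Z)<t\}$.
By (C1) and Lemma~\ref{lem:sup},
\begin{equation}\label{eq:Nr}
\cN_r(U_q)\subset U_{e^{-r}q}.
\end{equation}

\subsection{Neighbourhoods of horoballs}

\begin{proposition}\label{prop:nbhd}
For $0<t\leq r$ and $q\in F_\psi$, there is a point $T_tq\in F_\psi$ with
\[
U_{T_tq}\cap D\subset\cN_t(U_q)\subset H_{T_tq}.
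\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:chain}(a), we can choose $x_k\in D$ so close to $c_k$ that
\[
d(x_k,c_k)\to0,\qquad d(x_k,x_{k+1})<r,\qquad \xi_q(x_k)<-kr.
\]
Put $\eps_k=2^{-k}t$ for $k\geq1$. Since $\rho(x_k,x_{k+1})\leq r$, condition (C2) gives $y_{k+1}\in D$ with
\[
\rho(x_k,y_{k+1})<r-t+\eps_k,\qquad\rho(y_{k+1},x_{k+1})<t-\eps_{k+1}.
\]
For $k\geq2$, both $\rho(y_k,y_{k+1})$ and $\rho(y_k,x_k)$ are less than $r$, so the corresponding $d$-distances are at most $r$.
By Lemma~\ref{lem:chain}(b), $d(\cdot,y_k)-kr\to\xi_{q'}$ for some $q'\in F_\psi$. We take $T_tq=q'$.

Let $x\in\cN_t(U_q)$, say $\rho(x,z)<t$ with $z\in U_q\cap D$.
For large $k$ we have $d(z,x_k)<kr$, and therefore
\[
\rho(x,y_{k+1})<\rho(x,z)+kr+r-t+\eps_k<(k+1)r.
\]
By~\eqref{eq:kr}, $d(x,y_{k+1})\leq(k+1)r$ for large $k$. Hence $\xi_{q'}(x)\leq0$.

Let $x\in U_{q'}\cap D$. For some $k$ we have $d(x,y_k)<kr$, so $\rho(x,x_k)<kr+t$.
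Choose $z\in D$ with $\rho(x,z)<t$ and $\rho(z,x_k)<kr$.
Then $d(z,x_k)\leq kr$, so $\xi_q(z)\leq\xi_q(x_k)+kr<0$. Hence $x\in\cN_t(U_q)$.
\end{proof}

\subsection{Profiles}

Let $q\in F_\psi$ and $p\in F_\phi$ with $\psi\neq\phi$.
The inequality $\rho(U_q,U_p)<t$ says that $\cN_t(U_q)$ meets $U_p$, and it is symmetric in $q$ and $p$.
So Proposition~\ref{prop:nbhd}, Lemma~\ref{lem:meet} and the density of $D$ give
\begin{equation}\label{eq:three}
\phi(T_tq)\,\psi(p)<1\iff\rho(U_q,U_p)<t\iff\phi(q)\,\psi(T_tp)<1.
\end{equation}
Since $\psi(p)$ takes every positive value, $\phi(T_tq)$ depends on $q\in F_\psi$ only through $\phi(q)$.

\begin{definition}[Profile]
For distinct $\psi,\phi\in\cE$ and $0<t\leq r$, the \emph{profile} $G_t^{\psi\phi}:(0,\infty)\to(0,\infty)$ is defined by
$\phi(T_tq)=G_t^{\psi\phi}(\phi(q))$ for $q\in F_\psi$.
\end{definition}

\begin{example}
If $\rho=d$, then $T_tq=e^{-t}q$ and $G_t^{\psi\phi}(a)=e^{-t}a$.
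\end{example}

\begin{proposition}\label{prop:profile}
For all $a,c>0$:
\begin{enumerate}
\item[(a)] $G_t^{\psi\phi}(a)\,c<1\iff a\,G_t^{\phi\psi}(c)<1$. In particular, $G_t^{\psi\phi}$ is linear if and only if $G_t^{\phi\psi}$ is.
\item[(b)] $G_t^{\psi\phi}(a)$ is non-decreasing and right-continuous in $a$, and non-increasing and left-continuous in $t$.
\item[(c)] $G_t^{\psi\phi}(a)\leq a$.
\item[(d)] $G_t^{\psi\phi}(a)\,G_{r-t}^{\phi\psi}(e^r/a)\geq1$ for $0<t<r$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $q\in F_\psi$ and $p\in F_\phi$ with $\phi(q)=a$ and $\psi(p)=c$.
Part (a) restates~\eqref{eq:three}.
By~\eqref{eq:three}, the condition $G_t^{\psi\phi}(a)<1/c$ has the form $a<a_0$ when $t$ is fixed, and the form $t>t_0$ when $a$ is fixed. This gives (b).
If $ac<1$, then $\rho(U_q,U_p)=0$ by Lemma~\ref{lem:meet}, so $G_t^{\psi\phi}(a)c<1$. This gives (c).

For (d), take $c=e^r/a$. If the product were less than $1$, then $U_{T_tq}\cap U_{T_{r-t}p}$ would contain a point of $D$, so $\rho(U_q,U_p)<r$.
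By~\eqref{eq:Nr}, $U_{e^{-r}q}$ would meet $U_p$. This contradicts Lemma~\ref{lem:meet}, since $e^{-r}ac=1$.
\end{proof}

The next lemma realizes several profiles at a common point.

\begin{lemma}\label{lem:common}
Let $0<t\leq r$, and let $u,v\succeq0$ with $u+v\in C$. Consider finitely many pairs $(\chi,\theta)\in\cE^2$ with $\chi(u)=\theta(v)=0$.
There is a sequence $z_j\in D$ such that, for each of these pairs,
\[
\frac{\theta(z_j)}{\chi(z_j)}\longrightarrow G_t^{\chi\theta}\Big(\frac{\theta(u)}{\chi(v)}\Big).
\]
\end{lemma}

\begin{proof}
Since $u+v\in C$, each pair has $\theta(u)>0$ and $\chi(v)>0$, so $\chi\neq\theta$.
Fix $\lambda>1$ and $0<s<t$, and put $x=\lambda u+v$ and $x'=\lambda u+e^rv$.
For a given pair, put
\[
a=\frac{\theta(u)}{\chi(v)},\qquad q_0=\frac{u}{\chi(v)}\in\overline{F_\chi},\qquad p_0=\frac{e^rv}{\lambda^2\theta(u)}\in\overline{F_\theta}.
\]
The vectors $x-\chi(x)q_0=(\lambda-1)u+v$ and $x'-\theta(x')p_0=\lambda u+e^r(1-\lambda^{-1})v$ lie in $C$.
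Perturbing $q_0$ and $p_0$, we get $q\in F_\chi$ and $p\in F_\theta$ with
\[
\theta(q)=a,\qquad\chi(p)=e^r/(\lambda^2a),\qquad x\in U_q,\qquad x'\in U_p.
\]
We have $d(x,x')\leq r$, and only finitely many open horoballs are involved.
So we can move $x$ and $x'$ to points of $D$ at distance less than $r$, without leaving these horoballs.
Then $\rho(x,x')\leq r<t+(r-s)$, and some $z\in D$ has $\rho(x,z)<t$ and $\rho(z,x')<r-s$.

For each pair, Proposition~\ref{prop:nbhd} gives $\chi(z)T_tq\preceq z$ and $\theta(z)T_{r-s}p\preceq z$.
Apply $\theta$ to the first inequality and $\chi$ to the second. With Proposition~\ref{prop:profile}(d), we get
\[
G_t^{\chi\theta}(a)\leq\frac{\theta(z)}{\chi(z)}\leq\frac1{G_{r-s}^{\theta\chi}\big(e^r/(\lambda^2a)\big)}\leq G_s^{\chi\theta}(\lambda^2a).
\]
By Proposition~\ref{prop:profile}(b), the right-hand side tends to $G_t^{\chi\theta}(a)$ when $\lambda\downarrow1$ and then $s\uparrow t$.
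\end{proof}

\section{Linearity of the profiles}\label{sec:linear}

Fix $t\in(0,r]$ and write $G^{\psi\phi}=G_t^{\psi\phi}$.
We show in three steps that a non-linear profile forces $\Omega$ to be exceptional.
The first step resembles the way linear relations between extreme rays force order isomorphisms to be linear~\cite{NS}.

\begin{lemma}[A non-linear profile splits a face]\label{lem:face}
If $G^{\psi\phi}$ is not linear, there is a vector $w=w_{\psi\phi}\in\overline{F_\psi}$ with $\phi(w)=1$ such that every $\chi\in\cE$ satisfies
\begin{equation}\label{eq:alt}
\chi(w)=0\qquad\text{or}\qquad\chi=\chi(w)\,\phi\ \text{ on }V_\psi.
\end{equation}
Moreover, $\phi(x)w\preceq x$ for all $x\in\overline{F_\psi}$.
\end{lemma}

\begin{proof}
Put $G=G^{\psi\phi}$. Let $W\subset V_\psi^*$ be spanned by those restrictions $\chi|_{V_\psi}$, $\chi\in\cE$, which are not multiples of $\phi|_{V_\psi}$.
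Suppose that $\phi|_{V_\psi}\in W$.
Then $\phi=\sum_{i=1}^m\alpha_i\chi_i$ on $V_\psi$, where $m\geq2$, all $\alpha_i\neq0$, and the $\chi_i\in\cE$ are linearly independent on $V_\psi$.
Evaluating at $T_tq$ gives
\[
G(\phi(q))=\sum_i\alpha_i\,G^{\psi\chi_i}(\chi_i(q))\qquad(q\in F_\psi).
\]
As $F_\psi$ is open in $V_\psi$, we can change $\alpha_1\chi_1(q)$ and $\alpha_2\chi_2(q)$ by independent small amounts $s_1,s_2$, keeping the other $\chi_i(q)$ fixed.
The mixed difference of the right-hand side vanishes. So for every $a>0$ and all small $s_1,s_2$,
\[
G(a+s_1+s_2)+G(a)=G(a+s_1)+G(a+s_2).
\]
A monotone local solution of Cauchy's equation is linear. Hence $G$ is locally affine, and therefore affine.
Since $0<G(a)\leq a$, it is linear, a contradiction.

So some $w\in V_\psi$ annihilates $W$ and has $\phi(w)=1$. This gives~\eqref{eq:alt}.
In the second case of~\eqref{eq:alt}, evaluation on $F_\psi$ shows that $\chi(w)\geq0$.
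In both cases, $\chi(\phi(x)w)\leq\chi(x)$ for $x\in\overline{F_\psi}$.
By Proposition~\ref{prop:tangent}(a), $w\succeq0$ and $\phi(x)w\preceq x$.
\end{proof}

The group $(0,\infty)$ acts on functions by $(\lambda\star G)(a)=\lambda G(a/\lambda)$, and this action preserves non-linearity.
The definition of the profiles and Proposition~\ref{prop:profile}(a) show that, for $\lambda>0$,
\begin{equation}\label{eq:rule}
\chi=\lambda\phi\ \text{ on }V_\psi\quad\Longrightarrow\quad
G^{\psi\chi}=\lambda\star G^{\psi\phi}\quad\text{and}\quad G^{\chi\psi}=\lambda^{-1}\star G^{\phi\psi}.
\end{equation}

\begin{lemma}[A non-linear profile splits the cone]\label{lem:cone}
If $G^{\psi\phi}$ is not linear, then $\psi$ is the only element of $\cE$ which is non-zero at $w_{\phi\psi}$, and $\phi$ is the only one which is non-zero at $w_{\psi\phi}$.
\end{lemma}

\begin{proof}
Both vectors exist by Proposition~\ref{prop:profile}(a), and by symmetry it suffices to prove the first claim.
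Put $G=G^{\psi\phi}$. Suppose that $\beta=\omega(w_{\phi\psi})>0$ for some $\omega\in\cE\setminus\{\psi\}$.
Then $\phi,\psi,\omega$ are distinct, and $\omega=\beta\psi$ on $V_\phi$.
By~\eqref{eq:rule}, $G^{\omega\phi}=\beta^{-1}\star G$ is not linear.
Put $w=w_{\psi\phi}$ and $\tilde w=w_{\omega\phi}$, and define the linear map
\[
Ax=\beta\psi(x)\,w-\omega(x)\,\tilde w.
\]
Fix $p\in F_\phi$. We show that the vector field $A$ is tangent to $\partial C$ near $p$, and that this contradicts convexity.

\emph{Step 1: $\chi_x(Ax)=0$ for all smooth $x$ near $p$.}
Write $\chi=\chi_x$. Since $\cS$ is compact and $p$ is smooth, $\chi\to\phi$ as $x\to p$.
So $\chi(w)>0$ and $\chi(\tilde w)>0$ for $x$ near $p$. In particular $\chi\notin\{\psi,\omega\}$, and~\eqref{eq:alt} and~\eqref{eq:rule} give
\begin{equation}\label{eq:two}
G^{\psi\chi}=\chi(w)\star G,\qquad G^{\omega\chi}=\frac{\chi(\tilde w)}{\beta}\star G.
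\end{equation}
Thus $G^{\chi\psi}$ is not linear, and Lemma~\ref{lem:face} provides $w_{\chi\psi}$ with $0\preceq\psi(x)w_{\chi\psi}\preceq x$.
These vectors stay bounded as $x\to p$, because $\psi(p)>0$.
Their limit points lie in $\overline{F_\phi}$ and satisfy $\psi=1$, hence $\omega=\beta$.
So $\omega(w_{\chi\psi})>0$ for $x$ near $p$.
By~\eqref{eq:alt}, $\omega$ is a multiple of $\psi$ on $V_\chi$, and the factor is $\omega(x)/\psi(x)$ since $x\in V_\chi$.
Now~\eqref{eq:rule} gives $G^{\omega\chi}=(\psi(x)/\omega(x))\star G^{\psi\chi}$.
Comparing with~\eqref{eq:two}, we obtain
\[
\kappa(x)\star G=G,\qquad\text{where}\quad\kappa(x)=\frac{\beta\psi(x)\chi(w)}{\omega(x)\chi(\tilde w)}.
\]
The stabilizer of $G$ is a discrete subgroup of $(0,\infty)$. Otherwise it would be dense, and the monotone function $G$ would be linear.
As $\kappa(x)\to1$, we conclude that $\kappa(x)=1$ near $p$. This is the claim.

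\emph{Step 2: $e^{sA}x\in\overline C$ for all $x\in\overline C$ near $p$ and all small $|s|$.}
The function $g(x)=\min_{\chi\in\cS}\chi(x)$ is Lipschitz, and $C=\{g>0\}$.
If $g$ is differentiable at $x$, then the minimizer $\chi$ is unique and equals $\mathrm{d}g_x$. So $\hat x=x-g(x)b$ is a smooth point with $\chi_{\hat x}=\chi$.
For such $x$ near $p$, Step~1 applies to $\hat x$ and gives
\[
|\mathrm{d}g_x(Ax)|=|g(x)\,\chi(Ab)|\leq K|g(x)|,\qquad K=\max_{\chi\in\cS}|\chi(Ab)|.
\]
By the theorems of Rademacher and Fubini, for almost every $x$ near $p$ the Lipschitz function $h(s)=g(e^{sA}x)$ satisfies $|h'|\leq K|h|$ almost everywhere on a fixed interval around $0$.
By Gr\"onwall's inequality, $h$ stays positive there if $h(0)>0$.
The claim follows by continuity.

\emph{Step 3: the contradiction.}
The function $s\mapsto\phi(e^{sA}p)$ is non-negative near $0$ and vanishes at $0$. Hence $\phi(A^2p)\geq0$.
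We have
\[
Ap=\omega(p)(w-\tilde w),\qquad Aw=-\omega(w)\,\tilde w,\qquad A\tilde w=\beta\psi(\tilde w)\,w,
\]
so $\phi(A^2p)=-\omega(p)\big(\omega(w)+\beta\psi(\tilde w)\big)$.
Since $\omega(p)>0$ and $w,\tilde w\succeq0$, this forces $\omega(w)=\psi(\tilde w)=0$, and therefore $A^2=0$.
Thus
\[
\phi\circ e^{sA}=\phi+s(\beta\psi-\omega).
\]
For small $s\neq0$, this functional vanishes at $p$ and is non-negative on $\overline C$ near $p$, hence on all of $\overline C$ by convexity.
Since $p$ is smooth, it is a multiple of $\phi$.
So $\phi,\psi,\omega$ are linearly dependent, contrary to Proposition~\ref{prop:tangent}(b).
\end{proof}

\begin{proposition}\label{prop:linear}
If $\Omega$ is not exceptional, then every profile is linear.
\end{proposition}

\begin{proof}
Suppose that $G=G^{\psi\phi}$ is not linear. Put $w=w_{\psi\phi}$, $w'=w_{\phi\psi}$ and $Px=x-\phi(x)w-\psi(x)w'$.
By Lemma~\ref{lem:cone}, $\phi\circ P=\psi\circ P=0$, and $\chi\circ P=\chi$ for all other $\chi\in\cE$. In particular $P\overline C\subset\overline C$.

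Since $|\cE|\geq4$, there are distinct $\chi,\theta\in\cE\setminus\{\psi,\phi\}$.
Choose $q\in F_\chi$ and $p\in F_\theta$ with $\theta(q)=\chi(p)=1$. For $\alpha,\beta>0$, put
\[
u=Pq+\alpha w,\qquad v=Pp+\beta^{-1}w'.
\]
Then $u,v\succeq0$, and $u+v\in C$ because it dominates a positive multiple of $q+p$.
Also $\psi(u)=\chi(u)=0$ and $\phi(v)=\theta(v)=0$.
Apply Lemma~\ref{lem:common} to the pairs $(\psi,\phi)$, $(\chi,\theta)$, $(\chi,\phi)$ and $(\psi,\theta)$.
Passing to the limit in the identity $\frac\phi\psi\cdot\frac\theta\chi=\frac\phi\chi\cdot\frac\theta\psi$ at the points $z_j$, we get
\[
G(\alpha\beta)\,G^{\chi\theta}(1)=G^{\chi\phi}(\alpha)\,G^{\psi\theta}(\beta).
\]
It follows that $G(\alpha\beta)G(1)=G(\alpha)G(\beta)$.
As $G$ is monotone, $G(a)=G(1)a^\nu$ for some $\nu$.
The bound $G(a)\leq a$ for all $a>0$ forces $\nu=1$, a contradiction.
\end{proof}

\begin{proposition}[The Hilbert distance is the smallest compatible pseudometric]\label{prop:lower}
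If $\Omega$ is not exceptional, then $d\leq\rho$ on $D\times D$.
\end{proposition}

\begin{proof}
Let $t=r/m$ for an integer $m\geq1$, and let $q\in F_\psi$.
Applying Proposition~\ref{prop:nbhd} $m$ times, and then~\eqref{eq:Nr}, gives
\[
U_{T_t^mq}\cap D\subset\cN_r(U_q)\subset U_{e^{-r}q}.
\]
For $\phi\neq\psi$, write $G_t^{\psi\phi}(a)=\gamma a$.
Intersecting with the horoballs $U_p$, $p\in F_\phi$, and using Lemma~\ref{lem:meet}, we get $\gamma^m\phi(q)\geq e^{-r}\phi(q)$.
Hence $\phi(T_tq)\geq e^{-t}\phi(q)$ for all $\phi\in\cE$, which means $T_tq\succeq e^{-t}q$.
Therefore $\cN_t(U_q)\subset H_{e^{-t}q}$.

Now let $\rho(x,y)<t$. We have shown that $\xi_q(y)<0$ implies $\xi_q(x)\leq t$.
Rescaling $q$ gives $\xi_q(x)-\xi_q(y)\leq t$ for all $q\in F$, so $d(x,y)\leq t$ by Lemma~\ref{lem:sup}.
By (C2), $\rho(x,y)<kr/m$ then implies $d(x,y)\leq kr/m$ for all positive integers $k$ and $m$.
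\end{proof}

\section{Characterisation of the maps preserving one distance}\label{sec:char}

\subsection{Balls of one radius determine the metric}

\begin{theorem}\label{thm:geodesic}
Let $\Omega$ be a non-exceptional domain, $(Y,d_Y)$ a geodesic metric space, and $r>0$.
Let $f:\Omega\to Y$ be a surjection such that, for all $x,y\in\Omega$,
\[
d(x,y)\leq r\ \Rightarrow\ d_Y(f(x),f(y))\leq r,\qquad d(x,y)>r\ \Rightarrow\ d_Y(f(x),f(y))\geq r.
\]
Then $f$ is an isometry.
In particular, a geodesic metric on the set $\Omega$ with the same closed $r$-ball as $d$ around every point is equal to $d$.
\end{theorem}

\begin{proof}
The pseudometric $\rho(x,y)=d_Y(f(x),f(y))$ on $D=\Omega$ is compatible, so $d\leq\rho$ by Proposition~\ref{prop:lower}.
For the reverse inequality we use the chords which are unique geodesics (compare~\cite{dlH}).
Let $x\in C$, and let $q$ be an extreme point of the compact convex set $J_x=\{u:0\preceq u\preceq x\}$. We claim that
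\begin{equation}\label{eq:extreme}
\rho(x,x+sq)\leq s\qquad(0\leq s<e^r-1).
\end{equation}
This is trivial if $q\in\{0,x\}$. Otherwise put $p=x-q$.
Neither $q$ nor $p$ lies in $C$, since then $q\pm\eps p$, respectively $q\pm\eps q$, would lie in $J_x$ for small $\eps$.
So $x_t=p+e^tq$ satisfies $M(x/x_t)=1$ and $M(x_t/x)=e^t$ for $t\geq0$.
In particular $d(x,x_r)=r$, and hence $\rho(x,x_r)=r$.

For $0<t<r$, there is a point $z$ with $\rho(x,z)=t$ and $\rho(z,x_r)=r-t$.
Since $d\leq\rho$, we can rescale $z$ and choose $\mu>0$ so that
\[
x\preceq z\preceq e^tx,\qquad\mu z\preceq x_r\preceq\mu e^{r-t}z.
\]
Then $\mu x\preceq x_r\preceq\mu e^rx$, which forces $\mu=1$. So $u=z-x_t$ satisfies
\[
(1-e^t)q\preceq u\preceq(e^r-e^t)q,\qquad(e^{t-r}-1)p\preceq u\preceq(e^t-1)p.
\]
Thus $q\pm\eps u\in J_x$ for small $\eps$, and $u=0$.
We get $\rho(x,x+(e^t-1)q)=t\leq e^t-1$, which proves~\eqref{eq:extreme}.

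Choose a basis $(v_i)$ of $\R^{N+1}$ whose vectors span extreme rays of $\overline C$.
Each $v_i/M(v_i/x)$ is an extreme point of $J_x$. So $\rho(x,x+sv_i)\leq sM(v_i/x)$ for small $s\geq0$, locally uniformly in $x$.
Consequently, for fixed $y$, the function $h=\rho(y,\cdot)$ is locally Lipschitz on $C$.
Wherever $h$ is differentiable, \eqref{eq:extreme} gives $\mathrm{d}h_x\leq1$ on the extreme points of $J_x$, hence on $J_x$.

Let $L=d(y,y')>0$, and rescale so that $y\preceq y'\preceq e^Ly$.
Then $y=p+q$ and $y'=p+e^Lq$ for some $p,q\succeq0$.
For almost every $u\in C$, the function $h$ is differentiable at almost every point of the path $\sigma(t)=u+p+e^tq$, $0\leq t\leq L$.
Since $\sigma'(t)\in J_{\sigma(t)}$, we get $h(u+y')-h(u+y)\leq L$.
Letting $u\to0$ gives $\rho(y,y')\leq d(y,y')$.
\end{proof}

\begin{corollary}[Neighbourhood graphs]\label{cor:graph}
Let $D$ and $D'$ be dense subsets of non-exceptional domains $\Omega$ and $\Omega'$.
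Every bijection $f:D\to D'$ with $d_\Omega(x,y)\leq r\iff d_{\Omega'}(f(x),f(y))\leq r$ extends to an isometry of $\Omega$ onto $\Omega'$.
\end{corollary}

\begin{proof}
The pull-backs of the Hilbert distances by $f$ and $f^{-1}$ are compatible, where (C2) follows from density.
By Proposition~\ref{prop:lower}, neither map decreases distances. So $f$ is an isometry, and it extends by completeness.
\end{proof}

\subsection{Continuous maps}

\begin{lemma}\label{lem:neighbour}
In a domain of dimension at least $2$, we have $d(x,y)\leq2r$ if and only if some point is at distance exactly $r$ from both $x$ and $y$.
\end{lemma}

\begin{proof}
The sphere of radius $r$ around $x$ is connected. On it, $d(\cdot,y)$ takes the values $|r-d(x,y)|$ and $r+d(x,y)$, hence also the value $r$ if $d(x,y)\leq2r$.
The converse is the triangle inequality.
\end{proof}

\begin{theorem}\label{thm:continuous}
Let $\Omega$ be a non-exceptional domain, $\Omega'$ a domain with $\dim\Omega'\leq\dim\Omega$, and $r,r'>0$.
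Let $f:\Omega\to\Omega'$ be a continuous map such that
\[
d_\Omega(x,y)=r\ \Rightarrow\ d_{\Omega'}(f(x),f(y))=r'.
\]
Then $f$ is a bijection and multiplies all distances by $r'/r$.
\end{theorem}

\begin{proof}
Put $d'=(r/r')d_{\Omega'}$. Write $B(x)$ and $S(x)$ for the open ball and the sphere of radius $r$ in $(\Omega,d)$, and $B'(y)$ and $S'(y)$ for those in $(\Omega',d')$.
We verify the hypotheses of Theorem~\ref{thm:geodesic} using the Brouwer degree.
We use Borsuk's theorem that an odd continuous self-map of $S^{N-1}$ has odd degree, and its consequence that there is no odd continuous map $S^{N-1}\to\R^{N'}\setminus\{0\}$ with $N'<N$~\cite[Chapter~1]{Deimling}.

\emph{Step 1: $f$ is surjective.}
Fix $x$. For $v\in S^{N-1}$, let $x_s(v)$ be the point at distance $s$ from $x$ in the direction $v$. Put
\[
\Theta_s(v)=f(x_{r-s}(v))-f(x_s(-v))\qquad(0\leq s\leq r/2).
\]
The two arguments of $f$ are at distance $r$, so $\Theta_s$ never vanishes. Moreover $\Theta_{r/2}$ is odd.
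Hence $\dim\Omega'=N$, and $\Theta_0/|\Theta_0|$ has odd degree. Therefore
\begin{equation}\label{eq:degree}
\deg(f,B(x),f(x))\neq0,\qquad f(S(x))=S'(f(x)).
\end{equation}
By Lemma~\ref{lem:neighbour}, the image of $f$ contains the closed $2r$-ball around each of its points. So it is all of $\Omega'$.

\emph{Step 2: $d(x,z)\leq r$ implies $d'(f(x),f(z))\leq r$.}
Choose $y\in S'(f(z))$ with $d'(f(x),y)=d'(f(x),f(z))+r$. By~\eqref{eq:degree}, $y=f(u)$ with $u\in S(z)$.
Since $d(x,u)\leq2r$, Lemma~\ref{lem:neighbour} gives $d'(f(x),y)\leq2r$, and the claim follows.

\emph{Step 3: if $d(x,z)\leq r$ and $y\in B'(f(x))\cap B'(f(z))$, then}
\begin{equation}\label{eq:fibre}
f^{-1}(y)\cap B(x)=f^{-1}(y)\cap B(z)\neq\emptyset.
\end{equation}
Fix $x$. For $z\in\overline{B(x)}$, put $L_z=B(x)\cap B(z)$ and $L'_z=B'(f(x))\cap B'(f(z))$.
The set $L'_z$ is open and convex, and it is non-empty by Step~2.
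It misses $f(\partial L_z)$, because $\partial L_z\subset S(x)\cup S(z)$.
So $\deg(f,L_z,y)$ is defined and is independent of $y\in L'_z$.

This degree is locally constant in $z$. Indeed, let $y\in L'_{z_0}$. The compact set $f^{-1}(y)\cap\overline{B(x)}$ misses $S(z_0)$.
So for $z$ near $z_0$ we have $y\in L'_z$ and $f^{-1}(y)\cap L_z=f^{-1}(y)\cap L_{z_0}$, and excision applies.
By~\eqref{eq:degree} the degree is non-zero at $z=x$, hence for all $z\in\overline{B(x)}$. Thus $L'_z\subset f(L_z)$.

Let $u$ lie on the segment $[x,z]$. Since balls are convex, $L_z\subset B(u)$.
By Step~2, $L'_z\subset\overline{B'(f(u))}$, and since $L'_z$ is open, $L'_z\subset B'(f(u))$.
So for $y\in L'_z$, no point of $f^{-1}(y)$ is at distance exactly $r$ from $u$.
Letting $u$ run from $x$ to $z$ proves~\eqref{eq:fibre}.

\emph{Step 4: $d'(f(x),f(z))<r$ implies $d(x,z)<r$.}
Write $u\sim v$ if both $d(u,v)<r$ and $d'(f(u),f(v))<r$. By~\eqref{eq:fibre}:
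\begin{enumerate}
\item[(i)] if $d'(f(u),y)<r$, then $y=f(v)$ for some $v\sim u$;
\item[(ii)] if $v\sim u\sim v'$ and $d'(f(v),f(v'))<r$, then $v\sim v'$.
\end{enumerate}
We now lift a homotopy, as for a covering map. For $0\leq i,j\leq k$, put
\[
x_{i,0}=x+\tfrac ik(z-x),\qquad y_{i,j}=\big(1-\tfrac jk\big)f(x_{i,0})+\tfrac jk f(x).
\]
By uniform continuity, for large $k$ we have $x_{i,0}\sim x_{i+1,0}$, and the four corners of each cell of the grid $(y_{i,j})$ are at mutual distances less than $r$.
Using (i), choose successively $x_{i,j+1}\sim x_{i,j}$ with $f(x_{i,j+1})=y_{i,j+1}$, taking $x_{0,j}=x$.
Applying (ii) twice in each cell shows, by induction on $j$, that $x_{i,j}\sim x_{i+1,j}$.
All points $x_{i,k}$ have image $f(x)$, so (ii) gives $x\sim x_{k,k}$.
All points $y_{k,j}$ lie on $[f(x),f(z)]\subset B'(f(x))$, so (ii) gives $x\sim x_{k,j}$ for $j=k-1,\dots,0$.
In particular $x\sim z$.

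By Steps~1, 2 and~4, Theorem~\ref{thm:geodesic} applies to $f:\Omega\to(\Omega',d')$.
\end{proof}

\subsection{Classification on the VPM}

We need the theorem of~\cite{KN}. For completeness we include a short proof, which like theirs reduces isometries to collineations.

\begin{proposition}[{\cite[Theorem~5]{KN}}]\label{prop:KN}
For $n\geq2$, the surjective isometries of $\VPM(n)$ are the maps~\eqref{eq:standard}.
\end{proposition}

\begin{proof}
These maps are isometries by~\eqref{eq:vpm}.
Let $L$ be a linear automorphism of $\overline C=\{(X,t):0\preceq X\preceq tI\}$.
The extreme rays of this cone are spanned by the vectors $(\Pi,1)$ with $\Pi$ an orthogonal projection, and only those with $\Pi=0$ and $\Pi=I$ are isolated.
Composing with $(X,t)\mapsto(tI-X,t)$ if necessary, we may assume that $L$ fixes both of them.
Then $L(X,t)=(\mathcal AX,\ell(X)+st)$, where $\mathcal A$ is an automorphism of the positive semi-definite cone and $\mathcal AI$ is a multiple of $I$.
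The automorphisms of that cone are the congruences. So after rescaling $L$, we have $\mathcal AX=Q^\top XQ$ with $Q\in O(n)$.
Since $L(\Pi,1)$ spans an extreme ray, $\ell(\Pi)+s=1$ for all $\Pi\neq0$.
Applying this to two orthogonal rank-one projections and their sum gives $s=1$, and then $\ell=0$.

So the collineations are the maps~\eqref{eq:standard}. They all fix $I/2$, so $C$ is not homogeneous and hence not symmetric.
For a non-symmetric cone, every surjective Hilbert isometry is a collineation~\cite[Corollary~1.4]{WalshGauge}.
\end{proof}

\begin{theorem}[One distance characterizes the VPM isometries]\label{thm:vpm}
Let $2\leq m\leq n$ and $r,r'>0$. For a map $f:\VPM(n)\to\VPM(m)$, the following are equivalent:
\begin{enumerate}
\item[(a)] $f$ is continuous, and $d_H(X,Y)=r$ implies $d_H(f(X),f(Y))=r'$;
\item[(b)] $f$ is surjective, and $d_H(X,Y)=r$ if and only if $d_H(f(X),f(Y))=r'$;
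\item[(c)] $f$ is surjective, sends distances $\leq r$ to distances $\leq r'$, and sends distances $>r$ to distances $\geq r'$;
\item[(d)] $m=n$, $r=r'$, and $f$ is $X\mapsto Q^\top XQ$ or $X\mapsto I-Q^\top XQ$ for some $Q\in O(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (d) implies the other conditions. Both domains have dimension at least $3$, so they are not exceptional.
Each of (a), (b) and (c) implies that $f$ is a bijection multiplying all distances by $\lambda=r'/r$.
For (a) this is Theorem~\ref{thm:continuous}. For (c) it is Theorem~\ref{thm:geodesic}, after rescaling the target metric.
Under (b), Lemma~\ref{lem:neighbour} and surjectivity give $d_H(X,Y)\leq2r\iff d_H(f(X),f(Y))\leq2r'$, so (c) holds with $2r$ and $2r'$.

In particular $f$ is a homeomorphism, so $m=n$.
Suppose that $\lambda\neq1$. Replacing $f$ by $f^{-1}$ if necessary, we may assume $\lambda<1$, so $f$ has a fixed point $X_0$.
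As $X,Y\to X_0$ we have $d_H(X,Y)=(1+o(1))\|X-Y\|$, where $\|\cdot\|$ is the Finsler norm at $X_0$.
By the Arzel\`a--Ascoli theorem, a subsequence of the maps $\lambda^{-k}(f^k-X_0)$ converges to an isometric embedding of $\VPM(n)$ in $(\Sym(n),\|\cdot\|)$.
Its image is closed by completeness and open by invariance of domain, so it is onto.
The isometries of $\VPM(n)$ would then act transitively, whereas they all fix $I/2$.
Hence $\lambda=1$, and Proposition~\ref{prop:KN} gives (d).
\end{proof}

\section{Discussion with some perspectives}\label{sec:concl}

Table~\ref{tab} compares the hypotheses which are now known to force a map to be an isometry.

\begin{table}[ht]
\centering\small
\caption{Hypotheses under which a map is an isometry, or is classified as one.}\label{tab}
\begin{tabular}{lllll}
 & Source & Target & Map & Preserved\\\hline
\cite{KN} & bicone & the same & bijective & all distances\\
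\cite{WalshGauge} & any domain & the same & bijective & all distances\\
\cite{And2} & Busemann space & Busemann space & bijective & $d=r$, both ways\\
Theorem~\ref{thm:geodesic} & non-exceptional domain & any geodesic space & surjective & threshold $r$\\
Theorem~\ref{thm:continuous} & non-exceptional domain & domain, $\dim\leq N$ & continuous & $d=r$, one way\\\hline
\end{tabular}
\end{table}

The restrictions in our theorems are needed, as the following examples show.

\begin{example}[The interval]
The interval $\VPM(1)$ is isometric to $\R$.
The homeomorphism $h(u)=u+\frac r{4\pi}\sin\frac{2\pi u}r$ satisfies $h'\geq\frac12$ and $h(u+r)=h(u)+r$.
It preserves the relations $d=r$ and $d\leq r$ in both directions, but it is not an isometry.
\end{example}

\begin{example}[The triangle]
On $C=\R_{>0}^3$, use the coordinates $u=\log(x_1/x_2)$ and $v=\log(x_1x_2/x_3^2)$, and write $\Delta$ for the increment between two points. With $h$ as above, compare
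\[
d=\max\Big(|\Delta u|,\frac{|\Delta u|+|\Delta v|}2\Big)\qquad\text{and}\qquad
\rho=\max\Big(|\Delta h(u)|,\frac{|\Delta u|+|\Delta v|}2\Big).
\]
These are different metrics with the same closed $r$-balls.
To see that $\rho$ is geodesic, take two points at $\rho$-distance $L$, and let $h(u(t))$ interpolate affinely between them for $t\in[0,1]$.
Then $u$ is monotone, $|\dot u|\leq2L$, and $\int_0^1(2L-|\dot u|)\,\mathrm dt=2L-|\Delta u|\geq|\Delta v|$.
So we can join the points by taking $\dot v=\mu(2L-|\dot u|)$ for a constant $\mu\in[-1,1]$. This path is $L$-Lipschitz for $\rho$.
\end{example}

Thus the conclusion of Theorem~\ref{thm:geodesic} holds \emph{exactly} for the non-exceptional domains.
Self-maps of the triangle are covered by a theorem of Geh\'er~\cite{Geher}: if the unit circle of a normed plane contains no segment of length greater than $1$, then every self-map preserving the unit distance is an affine isometry.
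The triangle is isometric to the plane normed by a regular hexagon, whose sides have length $1$.
Together with Theorem~\ref{thm:continuous}, this shows that in every Hilbert geometry of finite dimension at least $2$, a continuous self-map preserving one distance is a surjective isometry.

\begin{example}[A larger bicone]
The condition $m\leq n$ in Theorem~\ref{thm:vpm}(a) is sharp.
Let $g_0$ be a compactly supported continuous function on $\VPM(n)$ which is not locally Lipschitz. For small $\eps>0$, define the block-diagonal matrix
\[
f(X)=X\oplus\big(\tfrac12+\eps g_0(X)\big)\in\VPM(n+1).
\]
The set $\Lambda(f(X),f(Y))$ consists of $\Lambda(X,Y)$ and two further numbers. These are $1+O(\eps)$, and they equal $1$ if neither point lies in the support of $g_0$.
For $X\neq Y$ we have $\min\Lambda(X,Y)<1<\max\Lambda(X,Y)$. This holds uniformly on the compact set of pairs at distance $r$ with one point in the support.
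By~\eqref{eq:vpm}, $f$ preserves the distance $r$ when $\eps$ is small. It is continuous and injective, but it is not an isometric embedding.
\end{example}

Corollary~\ref{cor:graph} has a statistical reading.
Take a dense set of centered $n$-variate Gaussians, $n\geq2$, and record only which pairs are within Hilbert VPM distance $r$.
Among dense sets, this graph determines all the covariance matrices, up to one orthogonal change of coordinates and one simultaneous exchange of covariance and precision.
It would be useful to have a quantitative version for finite samples.

We have not decided whether continuity can be dropped from Theorem~\ref{thm:vpm}(a) with nothing assumed in its place. That would be the exact analogue of the Beckman--Quarles theorem for the bicone.

\end{document}
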